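# The Price of Decisive Preferences: A Cube-Root Barrier for RLHF under State-Action Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory Preference Optimization (XPO; Xie et al., 2024) learns from $T$ preference labels at rate $T^{-1/2}$ in any Markov decision process with a random prompt and unknown deterministic dynamics. Its guarantee pays for trajectory-level coverability $C_{\mathsf{cov}}$, and it pays exponentially for the reward range $R$. Later work has removed each cost separately. We show that no algorithm can remove both and keep the rate.

We work in the weakly regularized regime and write $C_{\mathsf{sa}}$ for state-action coverability. The minimax number of labels needed to reach suboptimality $R\varepsilon$ with a realizable policy class $\Pi$ is
$$
\frac{\log|\Pi|}{\varepsilon^2}\cdot\min\Big\{C_{\mathsf{cov}},\ e^{R}C_{\mathsf{sa}},\ \frac{C_{\mathsf{sa}}^2}{\varepsilon}\Big\},
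$$
up to logarithms and a polynomial in the horizon. In particular, every learner can be forced to converge at rate $T^{-1/3}$ when $C_{\mathsf{sa}}\le2$ and the horizon, $R$ and $\log|\Pi|$ are all $O(\log T)$. A randomized variant of XPO attains the bound, without Bellman completeness.

## 1 Introduction

In online reinforcement learning from human feedback (RLHF), a learner repeatedly receives a prompt, produces two responses, and is told which one an annotator prefers. Xie et al. (2024) showed that adding an exploration bonus to Direct Preference Optimization (DPO; Rafailov et al., 2023) makes this process sample-efficient. Their algorithm, XPO, has suboptimality
$$
\widetilde O\Big((V_{\max}+R)\,e^{2R}\sqrt{C_{\mathsf{cov}}\log|\Pi|/T}\Big),\tag{1}
$$
where $V_{\max}$ bounds the implicit rewards of the policies in $\Pi$.

Two factors in (1) can be exponential in the horizon. The factor $e^{2R}$ arises because a comparison between very unequal responses is almost deterministic, so it says little about the size of the gap. The coefficient $C_{\mathsf{cov}}$ counts whole trajectories, whereas reinforcement learning with per-step rewards need only count state-action pairs. Xie et al. regarded the first factor as intrinsic, and expected the second to be necessary for methods built on the DPO objective (their Remark 3.3).

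Each factor has since been avoided. M. Chen et al. (2025) obtain polynomial dependence on $R$ under weak regularization, with a response-level complexity measure. F. Chen et al. (2025) obtain state-action coverability under Bellman completeness, treating the scale of the preference model as a constant.

The two methods need different data. The first keeps the two responses close in reward. The second switches policy in the middle of a response, which may leave that response far worse than its comparator. Can a single algorithm have both benefits?

### 1.1 Contributions

We prove a lower bound for all learners (Theorem 3.1) and an upper bound (Theorem 3.2). They match jointly in both coverability coefficients, the reward range, the class size and the accuracy, up to logarithms and horizon factors.

> *Trajectory coverability and exponential dependence on the reward range can be removed together, but the optimal rate then drops from $T^{-1/2}$ to $T^{-1/3}$.*

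**Technical highlights.**

1. In the hard instance, each policy writes its index into a random table, yet no single state reveals much about the index. Two policies in the class give an uninformative comparison unless one of them is optimal. A learner who leaves the class must guess a hidden symbol, or its response is so poor that the comparison saturates. Even a correct guess tests only a small fraction of the hypotheses, and these two losses multiply.
2. The upper bound rests on a new decoupling inequality (Lemma 3.3). It shows that a distribution over policies which predicts comparisons well must have nearly constant reward-to-go at the states it visits. Credit can then be assigned step by step using only unsaturated comparisons.

### 1.2 Paper Organization

Section 2 gives background. Section 3 states the results and sketches the proofs, and Section 4 discusses what remains open. Related work and full proofs are in the appendix.

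**Notation.** We write $a\lesssim b$ for inequality up to an absolute constant. We set $\sigma(x)=1/(1+e^{-x})$, $\chi(x)=\min\{1,\max\{0,x\}\}$ and $\langle x\rangle=\min\{1,|x|\}$.

## 2 Background

### 2.1 Online RLHF in Deterministic Contextual MDPs

We use the model of Xie et al. (2024). A *deterministic contextual MDP* (DCMDP) has horizon $H$, finite layered state spaces $\mathcal S_1,\dots,\mathcal S_H$, finite action sets, a random prompt $s_1$, and deterministic transitions. The prompt distribution, transitions and rewards are unknown.

Every feasible trajectory $\tau$ has reward $r(\tau)=\sum_h r(s_h,a_h)\in[0,R]$, where $R\ge1$. For a Markov policy $\pi$, let $\pi(\tau)=\prod_h\pi(a_h\mid s_h)$. Given a reference policy $\pi_{\mathsf{ref}}$ and $\beta>0$, the objective is
$$
J_\beta(\pi)=\mathbb E_\pi\Big[r(\tau)-\beta\log\frac{\pi(\tau)}{\pi_{\mathsf{ref}}(\tau)}\Big].
$$
Let $\pi^\star$ be the optimal policy, and let $\mathsf{SubOpt}(\pi)=J_\beta(\pi^\star)-J_\beta(\pi)$.

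In each of $T$ rounds, the learner receives a fresh prompt and generates two trajectories $\tau,\tau'$ from it. It may choose actions in any way, and $\tau'$ may depend on $\tau$. It then receives a Bradley–Terry label, which prefers $\tau$ with probability $\sigma(r(\tau)-r(\tau'))$. At the end it outputs a policy $\widehat\pi$, which need not lie in $\Pi$.

**Assumption 2.1 (Realizability).** The learner knows a finite class $\Pi$ of Markov policies with $\pi^\star\in\Pi$. These policies and $\pi_{\mathsf{ref}}$ give every action positive probability.

### 2.2 Two Notions of Coverability

Let $d^\pi$ denote the probability of a trajectory, state-action pair or state under $\pi$. Define
$$
C_{\mathsf{cov}}=\sum_\tau\max_{\pi\in\Pi}d^\pi(\tau),\qquad
C_{\mathsf{sa}}=\max_h\sum_{s\in\mathcal S_h,\,a}\max_{\pi\in\Pi}d^\pi(s,a).
$$
Each sum equals the usual coefficient $\inf_\mu\sup_\pi\|d^\pi/\mu\|_\infty$ (Xie et al., 2023). We have $1\le C_{\mathsf{sa}}\le C_{\mathsf{cov}}$. The two agree in the token-level MDP, but can be exponentially far apart when different histories reach the same state. The state-action coefficient of Xie et al. (2024) sums over layers, so it lies between $C_{\mathsf{sa}}$ and $HC_{\mathsf{sa}}$.

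### 2.3 Implicit Costs and Weak Regularization

A *suffix* is a feasible sequence $v=(s_h,a_h,\dots,s_H,a_H)$. Its *implicit cost* under $\pi$ is
$$
G_\pi(v)=-\beta\log\frac{\pi(v)}{\pi_{\mathsf{ref}}(v)},
$$
which is additive over steps. Write $G_\star=G_{\pi^\star}$. The implicit $Q^\star$-approximation lemma of Xie et al. (2024) states that every feasible trajectory of a DCMDP satisfies
$$
G_\star(\tau)=V^\star_\beta(s_1)-r(\tau),\tag{2}
$$
where $V^\star_\beta(s_1)\in[0,R]$ is the optimal regularized value.

We measure the strength of regularization by
$$
b=\beta\max_{\pi\in\Pi,\,v}\log\frac{\pi(v)}{\pi_{\mathsf{ref}}(v)}
\ \le\ \beta H\max_{s,a}\log\frac1{\pi_{\mathsf{ref}}(a\mid s)}.
$$
Our results are sharp when $Hb\le\varepsilon$. This is the regime of polynomially small $\beta$ that Xie et al. single out, in which maximizing $J_\beta$ amounts to maximizing reward.

## 3 The Sample Complexity of Preference Learning

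### 3.1 The Lower Bound

**Theorem 3.1 (Lower bound for all learners).** There are absolute constants $c,c'>0$ such that the following holds. Let $2\le C\le\bar C$, $R\ge1$, $n\in\mathbb N$, $0<\varepsilon\le1/64$ and $0<\beta\le(\varepsilon/(nC))^{c'}$.

There are a class $\Pi$ with $\log|\Pi|\le2n\log(C/\varepsilon)$ and a finite family of DCMDPs with $H\le4\log_2(C/\varepsilon)$ and uniform $\pi_{\mathsf{ref}}$. Every member satisfies Assumption 2.1 and
$$
C_{\mathsf{sa}}\le C,\qquad C_{\mathsf{cov}}\le\bar C,\qquad V_{\max}:=\max_{\pi,\tau}|G_\pi(\tau)|\le R,\qquad Hb\le\varepsilon .
$$
For every learner that uses
$$
T\le c\,\frac n{\varepsilon^2}\min\Big\{\bar C,\ e^RC,\ \frac{C^2}\varepsilon\Big\}
$$
rounds, some member of the family has
$$
\mathbb E\,\mathsf{SubOpt}(\widehat\pi)\ \ge\ \frac\varepsilon8\max\{1,\ R-\log(C/\varepsilon)\}\ \ge\ \frac{R\varepsilon}{8(1+\log(C/\varepsilon))}.
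$$

**The two improvements cannot be combined at the old rate.** Take $C=2$, $\bar C=4/\varepsilon$, $n=1$ and $R=2\log(2/\varepsilon)$. After $T\asymp\varepsilon^{-3}$ rounds the error is still $\Omega(T^{-1/3})$, while $H$, $R$, $V_{\max}$ and $\log|\Pi|$ are all $O(\log T)$. Hence no algorithm has a guarantee of the form
$$
\mathrm{poly}(C_{\mathsf{sa}},H,R,V_{\max},\log|\Pi|,\log T)\cdot T^{-a}\qquad\text{with }a>1/3.
$$

### 3.2 The Branching XPO Algorithm

> **Algorithm 1 (Branching XPO).** Input: $T$ and an optimism parameter $\lambda\in(0,1/2]$.
>
> For $t=1,\dots,T$:
> 1. Define a distribution on $\Pi$ by
> $$q_t(\pi)\propto\exp\sum_{i<t}\Big[\tfrac12\log\sigma\big(G_\pi(\tau^i_-)-G_\pi(\tau^i_+)\big)+\lambda\,\chi\big(G_\pi(\tau^i)\big)\Big].$$
> 2. Independently draw $\pi^t,\widetilde\pi^t\sim q_t$ and a uniform step $h\in\{1,\dots,H\}$.
> 3. Generate $\tau^t$ with $\pi^t$. Generate $\widetilde\tau^t$ by replaying the first $h-1$ actions of $\tau^t$ and continuing with $\widetilde\pi^t$.
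> 4. Obtain a label, and order the pair as $(\tau^t_+,\tau^t_-)$ with the winner first.
>
> Return $\widehat\pi=\pi^t$ for a uniformly random $t$.

The first term in the exponent is the DPO log-likelihood. The second is a clipped form of the XPO bonus, evaluated on the learner's own responses. The other changes from XPO are that policies are sampled instead of optimized, and that the second response branches from the first.

### 3.3 Theoretical Guarantees

**Theorem 3.2 (Upper bound).** Suppose Assumption 2.1 holds. For $\varepsilon\in(0,1]$, let $N$ be any number with
$$
N\ge\frac1{\varepsilon^2}\min\Big\{HC_{\mathsf{cov}},\ H^2e^RC_{\mathsf{sa}},\ \frac{H^6C_{\mathsf{sa}}^2}\varepsilon\Big\}.
$$
Set $\lambda=1/(2c_0\varepsilon N)$, where $c_0$ is the absolute constant in Lemma 3.3. If $T\ge N\log|\Pi|$, then Algorithm 1 satisfies
$$
\mathbb E\,\mathsf{SubOpt}(\widehat\pi)\lesssim R(\varepsilon+Hb).
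$$

**Sharpness.** The instances of Theorem 3.1 have logarithmic horizon. On them the two theorems match up to logarithmic factors, whichever of the three terms is smallest.

**Dependence on the reward range.** With the third term, the error scales as $R\,H^2(C_{\mathsf{sa}}^2\log|\Pi|/T)^{1/3}+RHb$. This is linear in $R$ and free of $V_{\max}$. To our knowledge it is the first guarantee for this problem that is polynomial in $H$, $R$ and $C_{\mathsf{sa}}$ simultaneously.

**Is trajectory coverability necessary?** Algorithm 1 fits labels with the DPO loss and does not need $C_{\mathsf{cov}}$ to be bounded, so the expectation of Xie et al. does not hold in general. It does hold, for every algorithm, in the range $C_{\mathsf{cov}}\le\min\{e^RC_{\mathsf{sa}},C_{\mathsf{sa}}^2/\varepsilon\}$.

**Preferences are weaker than outcome rewards.** A learner who observes $r(\tau)$ can simulate Bradley–Terry labels for the reward $r/R$. The policy $\pi^\star$ remains optimal for the pair $(r/R,\beta/R)$. Theorem 3.2 with reward range $1$ then shows that $O(H^2C_{\mathsf{sa}}\log|\Pi|/\varepsilon^2)$ rounds suffice. For large $R$, preferences cost an additional factor of about $C_{\mathsf{sa}}/\varepsilon$.

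### 3.4 Proof Sketch

**Lower bound.** The hard prompts have total probability $\varepsilon$, so we can afford coverability $K\asymp C/\varepsilon$ on them. We hide the optimal policy among $M\le K^2$ candidates. The learner has three ways to obtain information:

- Testing candidates directly succeeds with probability $O(1/M)$.
- Guessing a hidden symbol succeeds with probability $O(1/K)$, and then tests about a $1/K$ fraction of the candidates.
- A saturated comparison also tests about a $1/K$ fraction, but its label is informative only with probability $O(e^{-R})$.

The learner therefore needs about $\min\{M,K^2,Ke^R\}$ hard prompts.

**Upper bound.** For a distribution $q$ on $\Pi$, define the *cross cost*
$$
F(q)=\mathbb E_{\pi,\pi'\sim q}\,\mathbb E_{\tau\sim\pi'}\,\chi(G_\pi(\tau)).
$$
It measures how poor one sampled policy looks to another. Let $\mathcal E(q)$ be the expected squared Hellinger error, defined in Appendix D, with which an independent draw from $q$ predicts the label of a pair generated by steps 2 and 3. An exponential-weights argument reduces Theorem 3.2 to the following inequality.

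**Lemma 3.3 (Decoupling).** There is an absolute constant $c_0\ge1$ such that, for every $q$ and $\mathcal E=\mathcal E(q)$,
$$
F(q)\le c_0\Big(Hb+\min\Big\{\sqrt{HC_{\mathsf{cov}}\mathcal E},\ H\sqrt{e^RC_{\mathsf{sa}}\mathcal E},\ H^2(C_{\mathsf{sa}}^2\mathcal E)^{1/3}\Big\}\Big).
$$

The third bound uses two changes of measure. One finds a policy that visits the current state-action pair, and the other finds a comparator of similar reward. They correspond to the two factors of $1/K$ in the lower bound.

## 4 Discussion

Under weak regularization, the two potentially exponential costs in the XPO guarantee can be traded for each other. Refusing both costs a factor $C_{\mathsf{sa}}/\varepsilon$.

Several questions remain. We have not determined the optimal power of $H$, or the minimax rate when $\beta$ is large. The lower bound uses one unknown transition layer, so it does not settle the case of known dynamics. Finally, Algorithm 1 samples from a distribution over $\Pi$, and we make no claim of computational efficiency.

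## A Related Work

**Reward range.** M. Chen et al. (2025) obtain a $T^{-1/2}$ rate that is polynomial in $R$, for linear rewards and for a more general response-level complexity measure. Like ours, their bound has an additive term proportional to $\beta$. Li and Yan (2025) show that specific sampling schemes, including that of XPO, can stall for exponentially long. Theorem 3.1 applies to every sampling scheme. The first term of Theorem 3.2 follows standard dueling-bandit reasoning (Saha and Krishnamurthy, 2022), and we include it to complete the characterization.

**State-action coverage with trajectory feedback.** Jia et al. (2025) prove a change-of-trajectory-measure lemma for offline data from a Markov policy. Ren and Xie (2026) give sharp offline rates for outcome rewards and extend their upper bound to preferences.

The closest online result is by F. Chen et al. (2025). They switch policies within a trajectory and obtain $\widetilde O(C_{\mathsf{sa}}H^3/\varepsilon^2)$ sample complexity under realizability and Bellman completeness. Their completeness-free result for DCMDPs uses the average of per-prompt coverability coefficients, which can be much larger than $C_{\mathsf{sa}}$. The preference guarantees in all three papers depend on the conditioning of the link function. We borrow the idea of switching policies from F. Chen et al., and the second term of Theorem 3.2 is an analogue of their bound.

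**Techniques.** Optimistic posterior sampling and the argument in Appendix D.1 come from Zhang (2022); X. Li et al. (2024) developed a dueling version. Hiding an index inside a random table is inspired by private information retrieval (Chor et al., 1995). Hiding an optimal action among many to preserve realizability is familiar from Weisz et al. (2021). The new ingredients are the construction in Appendix C and the cube-root inequality in Appendix D.4.

## B Technical Tools

Let $\psi(x)=\sigma(x)-\frac12$, and let
$$
\mathsf h(x,y)=1-\sqrt{\sigma(x)\sigma(y)}-\sqrt{\sigma(-x)\sigma(-y)}\in[0,1].
$$
This equals $\frac12\sum(\sqrt P-\sqrt Q)^2$ for the Bernoulli laws $P,Q$ with means $\sigma(x),\sigma(y)$.

**Lemma B.1.**

(a) The functions $\chi$ and $\langle\cdot\rangle$ are subadditive, and $\langle x\rangle=\chi(x)+\chi(-x)$. The function $\psi$ is odd, increasing and $\frac14$-Lipschitz, and $\psi\le\chi\le5\max\{\psi,0\}$.

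(b) $|\psi(x)-\psi(y)|\le\sqrt{2\mathsf h(x,y)}$.

(c) $\langle x-y\rangle\lesssim e^{|y|/2}\sqrt{\mathsf h(x,y)}$.

(d) If $m$ is a median of a random variable $Y$, then $\langle x-m\rangle\le2\,\mathbb E\langle x-Y\rangle$ for every $x$.

**Proof.** Part (a) is elementary. Its last inequality uses concavity of $\psi$ on $[0,\infty)$ and $\psi(1)>1/5$. Part (b) is the usual bound of total variation by Hellinger distance.

For (c), assume $y\le0$ by symmetry. The increasing function $\sqrt\sigma$ has derivative $\frac12\sqrt\sigma(1-\sigma)\gtrsim e^{-|y|/2}$ on $[y-1,y+1]$. Hence
$$
\sqrt{2\mathsf h(x,y)}\ge\big|\sqrt{\sigma(x)}-\sqrt{\sigma(y)}\big|\gtrsim e^{-|y|/2}\langle x-y\rangle .
$$
For (d), note that $|x-Y|\ge|x-m|$ with probability at least $1/2$. ∎

## C Proof of Theorem 3.1

### C.1 Construction

**Parameters.** Let $K$ be the largest power of two that is at most $C/(4\varepsilon)$, and let $\kappa=\min\{K,e^{R-1}\}$. Let $M=2^d$ be the largest power of two that is at most $\min\{K\kappa,\bar C/(2\varepsilon)\}$. Then
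$$
32\le K\le M\le K\kappa\le K^2,\qquad M\ge\frac1{128\,\varepsilon}\min\{\bar C,\ e^RC,\ C^2/\varepsilon\}.
$$
With $c=1/(128\cdot170)$, the hypothesis on $T$ gives
$$
T\le\frac{nM}{170\,\varepsilon}.\tag{3}
$$
Set $I=\{0,1\}^d$ and $H=2d+2\le4\log_2(C/\varepsilon)$. Set $L=R-\frac12$ and $\Delta=L-\log\kappa$. Then
$$
L\ge\Delta\ge\max\{\tfrac12,\ R-\log(C/\varepsilon)\}.\tag{4}
$$
Let $\Omega$ be a finite set so large that $TM$ independent uniform draws from it are distinct with probability at least $0.99$.

An instance is specified by a *key* $\phi:\Omega\to\{1,\dots,K\}$ and *secrets* $j_1,\dots,j_n\in I$.

**Prompts.** With probability $1-\varepsilon$, the prompt starts a chain with a single action at each step. Otherwise it consists of a uniform *block* $\ell\in\{1,\dots,n\}$ and a *deck*, which holds one card at each position $x\in I$.

A card consists of a serial number $\omega\in\Omega$, a tag $\gamma\in\{1,\dots,K\}$, and a table $w:I\to\{1,\dots,K\}$. All entries are independent and uniform, except that the card at position $0$ has $\gamma=\phi(\omega)$. We call this card *genuine*.

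**Dynamics.** A state records the layer, the block and the data described below. It does not record past actions or which card is genuine. Let $e_t$ be the $t$-th unit vector in $I$.

1. *Hide (steps $1,\dots,d$).* The $t$-th action is a bit $u_t$. If $u_t=1$, the card at each position $x$ moves to $x\oplus e_t$. As part of the last transition, after the move, every card is *stamped*: the card now at position $x$ has its entry $w(x)$ overwritten by its tag, and the tag is erased.
2. *Select (steps $d+1,\dots,2d$).* Bits $u'_1,\dots,u'_d$ move the cards in the same way. After the last move, only the card at position $0$ is kept. This card was stamped at coordinate $u'$, and it is genuine exactly when $u'=u$.
3. *Verify (step $2d+1$).* In state $(\omega,w)$, the action is a symbol $a\in\{1,\dots,K\}$. If $a=\phi(\omega)$, the trajectory *passes*, and the next state is the set $Z=w^{-1}(a)\subseteq I$. Otherwise the next state is $\mathsf{fail}$.
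4. *Finish (step $2d+2$).* The action is either to *stop* or to *name* an element of $I$.

**Costs.** For $j\in I$, the cost $g_j$ is zero before the last step. At the last step,
$$
g_j=\begin{cases}0&\text{on naming }j,\text{ or on stopping at a set }Z\ni j,\\ \Delta&\text{on stopping at a set }Z\not\ni j,\\ L&\text{otherwise.}\end{cases}
$$
The actions *prescribed* for $j$ are the bits of $j$ in both of the first two phases, and $w(j)$ at verification. At the last step, the prescribed action is to stop if the state is a set containing $j$, and to name $j$ otherwise. At every state, the prescribed action has $g_j=0$.

**Policies and rewards.** Define
$$
\pi_j(a\mid s)\propto\exp\Big(-\frac{g_j(s,a)+\sqrt\beta\cdot\mathbf 1\{a\text{ is not prescribed for }j\}}\beta\Big).
$$
For $\mathbf j\in I^n$, let $\pi_{\mathbf j}$ play $\pi_{j_\ell}$ in block $\ell$, and let $\Pi=\{\pi_{\mathbf j}\}$. This class does not depend on $\phi$, and $\log|\Pi|=n\log M\le2n\log(C/\varepsilon)$.

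In the instance $(\phi,\mathbf j)$, set
$$
r(\tau)=R-\tfrac14-G_{\pi_{\mathbf j}}(\tau).
$$
This reward is additive over steps. It gives $J_\beta(\pi)=R-\frac14-\beta\,\mathrm{KL}(d^\pi\,\|\,d^{\pi_{\mathbf j}})$, and the same identity holds, up to a constant, from every state. Hence $\pi^\star=\pi_{\mathbf j}$ for every key.

The normalizer of $\pi_j(\cdot\mid s)$ lies between $1$ and the number of actions, which is at most $M+1$. Therefore every suffix satisfies
$$
|G_{\pi_j}(v)-g_j(v)|\le\zeta:=H\big(\sqrt\beta+\beta\log(M+1)\big).\tag{5}
$$
Also, $\pi_j$ takes some non-prescribed action with probability at most $HMe^{-1/\sqrt\beta}$.

The quantities $H$, $M$ and $T$ are polynomially bounded in $nC/\varepsilon$. A large enough absolute constant $c'$ therefore ensures
$$
\zeta\le\min\Big\{\frac1{100(T+1)},\ \frac\varepsilon H\Big\},\qquad HMe^{-1/\sqrt\beta}\le\frac1M .
$$
It follows that $r(\tau)\in[0,R]$, $V_{\max}\le R$ and $Hb\le H\zeta\le\varepsilon$.

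### C.2 Coverability

**Lemma C.1.** For every key, $C_{\mathsf{sa}}\le C$ and $C_{\mathsf{cov}}\le\bar C$.

**Proof.** Condition on a block, and suppose first that the actions prescribed for $j$ are always taken.

During hiding, the deck is uniform subject to the card at one specified position having $\gamma=\phi(\omega)$. This constraint holds for exactly a $1/K$ fraction of decks.

The genuine card is stamped at position $j$. Every other stamp replaces a uniform entry by an independent uniform tag. So during selection, the deck is uniform subject to the card at one specified position having $w(j)=\phi(\omega)$. This again holds for a $1/K$ fraction of decks.

In both phases, each state thus has at most $K$ times its uniform probability, whatever $j$ is. There are two actions, so the sum over $(s,a)$ of the maximum occupancy over $j$ is at most $2K$.

At verification, the state again has density at most $K$. The action taken is $\phi(\omega)$ for every $j$, so the sum is at most $K$. The last state is a function of the preceding state-action pair and the last action is always to stop, so the sum cannot increase.

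Non-prescribed actions add mass at most $1/M$ per layer for each of the $M$ policies. Averaging over prompts gives
$$
C_{\mathsf{sa}}\le1-\varepsilon+\varepsilon(2K+1)\le1+C/2\le C.
$$
Finally, $\Pi$ has only $M$ distinct restrictions to each block, so $C_{\mathsf{cov}}\le1+\varepsilon M\le\bar C$. ∎

### C.3 Indistinguishability

Draw $\phi$ and the secrets independently and uniformly, and fix a block $\ell$. Define the *null experiment* by changing only the labels in block $\ell$. These now follow the Bradley–Terry model with reward $-g_\circ$, where $g_\circ(\tau)=\Delta$ if $\tau$ passes and stops, and $g_\circ(\tau)=L$ otherwise.

Let $P_\circ$ be the joint law of the key, the other secrets and the transcript in the null experiment. Let $P_j$ be the corresponding law in the real experiment with $j_\ell=j$.

For a prompt in the block, let $S$ be the largest value of $|w^{-1}(a)|$ over its $M$ cards and the $K$ symbols. Each such count is binomial with parameters $M$ and $1/K$, so $\mathbb E e^S\le MK\,e^{(e-1)M/K}$. By Jensen's inequality,
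$$
\mathbb E S\le\log(MK)+(e-1)M/K.\tag{6}
$$

**Lemma C.2.** $\frac1M\sum_j\mathrm{TV}(P_\circ,P_j)\le0.12$.

**Proof.** Couple the experiments until their labels first differ. Then $\mathrm{TV}(P_\circ,P_j)$ is at most the $P_\circ$-expected sum, over rounds, of the difference in label probabilities.

We stop this sum at the first repeated serial number, at a cost of $0.01$. By (5), we may replace the true costs by $g_j$ at a further cost of $T\zeta\le0.01$.

Consider a round in block $\ell$ before any repetition. Given the past and the prompt, the values of $\phi$ at the serial numbers of the non-genuine cards are independent and uniform. The learner makes two guesses. Hence the event $\mathcal F$ that some trajectory passes with a non-genuine card has conditional probability at most $2/K$.

Call $j$ *touched* if one of the two trajectories names it or has $u'=j$. At most four indices are touched. For an untouched $j$, we have $g_j(\tau)=g_\circ(\tau)$ unless $\tau$ passes and stops with a card whose original table has $w(j)=\phi(\omega)$. In that case $g_j(\tau)=0$. We now bound the effect of the untouched indices.

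- On $\mathcal F$, the label probabilities differ for at most $2S$ untouched indices.
- Off $\mathcal F$, suppose that both trajectories pass and stop, or that neither does. Any card that passes is the genuine one. The two costs are then equal under $g_\circ$ and under every untouched $g_j$, so all these label probabilities are $1/2$.
- Off $\mathcal F$, suppose that exactly one trajectory passes and stops. The probabilities differ only if the genuine card has $w(j)=\gamma$, which holds for an expected $1/K$ fraction of indices. The difference is then $\sigma(L)-\sigma(L-\Delta)\le1/\kappa$.

Averaged over $j$, the expected difference in this round is at most
$$
\frac4M+\frac{4\,\mathbb ES}{KM}+\frac1{K\kappa}
\le\frac1M\Big(4+\frac{12\log K}K+4(e-1)+1\Big)\le\frac{17}M .
$$
Here we used (6) and $M\le K\kappa\le K^2$. Block $\ell$ occurs in $T\varepsilon/n$ rounds in expectation. By (3), these rounds contribute at most $0.1$. ∎

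### C.4 Completing the Proof

Draw a fresh prompt from block $\ell$, and let $\tau$ be generated by $\widehat\pi$. For any trajectory, at most $S+1$ indices $j$ have $g_j(\tau)<\Delta$. By (6) and $M\ge K\ge32$,
$$
\frac{\mathbb ES+1}M\le\frac{1+2\log M}M+\frac{e-1}K\le\frac13 .
$$
In the null experiment, $j_\ell$ is independent of $\tau$. Hence $g_{j_\ell}(\tau)\ge\Delta$ with probability at least $2/3$. By Lemma C.2, this probability is at least $1/2$ in the real experiment.

We have $\mathsf{SubOpt}(\widehat\pi)\ge\mathbb E_{\widehat\pi}G_\star(\tau)$, and $G_\star=0$ on the single-action chain. Summing over blocks and using (5) gives
$$
\mathbb E\,\mathsf{SubOpt}(\widehat\pi)\ge\varepsilon(\Delta/2-\zeta)\ge\varepsilon\Delta/4 .
$$
Some instance does at least as badly as this average, and (4) completes the proof. ∎

## D Proof of Theorem 3.2

We first fix notation for a distribution $q$ on $\Pi$. The letters $j$ and $k$ now denote policies.

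- Draw $j\sim q$, and let $\tau$ be generated by $j$. Let $v_h$ be its suffix from $s_h$, with $v_{H+1}$ empty.
- Let $k\sim q$ be independent of everything else.
- Let $\nu_s$ be the law of a suffix generated from $s$ by a fresh draw from $q$.
- Let $\tau'\sim\nu_{s_1}$ be drawn independently given $s_1$. Then $(\tau,\tau')$ is exchangeable, $j$ is independent of $\tau'$, and $F(q)=\mathbb E\chi(G_j(\tau'))$.

Put $D_k=G_k-G_\star$. For suffixes $v,v'$ from a common state, put
$$
\mathsf h_k(v,v')=\mathsf h\big(G_k(v')-G_k(v),\ G_\star(v')-G_\star(v)\big).
$$
Define $\mathcal E_h=\mathbb E\,\mathsf h_k(v_h,v')$ with $v'\sim\nu_{s_h}$, and $\mathcal E(q)=\frac1H\sum_h\mathcal E_h$.

Given $j$ and $s_h$, the mean of $G_j(v_h)$ is $-\beta$ times a KL divergence, so it is nonpositive. Together with the definition of $b$, this gives
$$
G_\pi(v)\ge-b\ \text{ for all }\pi\in\Pi\text{ and all }v,\qquad\mathbb E|G_j(v_h)|\le2b.\tag{7}
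$$

### D.1 Reduction to Lemma 3.3

Let $P_\pi$ be the label law that $G_\pi$ predicts for the pair in round $t$, and let $y_t$ be the label. By (2), the true law is $P_{\pi^\star}$. Define
$$
X_t(\pi)=\tfrac12\log\frac{P_\pi(y_t)}{P_{\pi^\star}(y_t)}+\lambda z_t(\pi),\qquad z_t(\pi)=\chi(G_\pi(\tau^t))-\chi(G_\star(\tau^t))\in[-1,1].
$$
We have $q_t\propto\exp\sum_{i<t}X_i$ and $X_t(\pi^\star)=0$. Telescoping gives $\sum_t\log\mathbb E_{\pi\sim q_t}e^{X_t(\pi)}\ge-\log|\Pi|$. Since $\log x\le x-1$,
$$
\sum_t\big(1-\mathbb E_{\pi\sim q_t}e^{X_t(\pi)}\big)\le\log|\Pi|.
$$
The shared prefix cancels from all cost differences. Averaging over the label therefore gives
$$
\mathbb E_{y_t}e^{X_t(\pi)}=(1-\mathsf h_\pi)\,e^{\lambda z_t(\pi)}\le1+\lambda z_t(\pi)+\lambda^2-\mathsf h_\pi/2,
$$
where $\mathsf h_\pi$ is evaluated at the two suffixes and we used $\lambda\le1/2$. Taking expectations and rearranging,
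$$
\frac1T\sum_t\mathbb E\,\chi(G_\star(\tau^t))\le\sup_q\Big\{F(q)-\frac{\mathcal E(q)}{2\lambda}\Big\}+\lambda+\frac{\log|\Pi|}{\lambda T}.\tag{8}
$$

For $x\ge0$ we have $x^{1/2}\le\varepsilon+x/\varepsilon$ and $x^{1/3}\le\varepsilon+x/\varepsilon^2$. Lemma 3.3 therefore yields
$$
F(q)\le c_0\big(Hb+\varepsilon+\varepsilon N\mathcal E(q)\big).
$$
With $\lambda=1/(2c_0\varepsilon N)\le\varepsilon/2$ and $T\ge N\log|\Pi|$, the right side of (8) is $O(\varepsilon+Hb)$.

Finally, (2) gives $G_\star(\tau)\le R$. Since $R\ge1$, every $\pi\in\Pi$ satisfies
$$
\mathsf{SubOpt}(\pi)=\mathbb E_\pi[G_\star(\tau)-G_\pi(\tau)]\le R\,\mathbb E_\pi\chi(G_\star(\tau))+b .
$$
This proves Theorem 3.2, given Lemma 3.3. ∎

### D.2 Resampling Lemmas

Write $C=C_{\mathsf{sa}}$. For a set $A$ of suffixes starting in layer $h$, let $\mathbf 1_A$ indicate the event $v_h\in A$. Let $P^A_s$ be the law of $v_h$ given $s_h=s$ and $v_h\in A$. Quantities conditioned on null events may be defined arbitrarily.

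On the event $v_h\in A$, an *$A$-copy* $\bar v$ is a fresh draw from the law of $v_h$ given $(s_h,a_h)$ and $v_h\in A$. This law does not condition on $j$. On that event, the pair $(v_h,\bar v)$ is exchangeable. We write $\bar v_g$ for the part of $\bar v$ from layer $g$ on. Since the dynamics are deterministic, $\bar v_{h+1}$ starts at $s_{h+1}$.

**Lemma D.1 (Change of measure).** Let $\bar v$ be an $A$-copy, and let $g\in\{h,h+1\}$ with $g\le H$.

(a) If $v'\sim\nu_{s_g}$ is drawn afresh, then $\mathbb E\big[\mathbf 1_A\sqrt{\mathsf h_j(\bar v_g,v')}\big]\le\sqrt{C\mathcal E_g}$.

(b) Let $B$ be a set of suffixes starting in layer $g$ such that $v_h\in A$ implies $v_g\in B$. If $v'\sim P^B_{s_g}$ is drawn afresh, then
$$
\mathbb E\big[\mathbf 1_A\sqrt{\mathsf h_j(\bar v_g,v')}\big]\le2(C^2\mathcal E_g)^{1/3},\qquad
\mathbb E\big[\mathbf 1_B\sqrt{\mathsf h_k(v_g,v')}\big]\le\sqrt{C\mathcal E_g}.
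$$

**Proof.** Let $p_k(s,a)$ be the probability under policy $k$ that $(s_h,a_h)=(s,a)$ and $v_h\in A$. Let $p=\mathbb E_kp_k$ and $W=p_k(s_h,a_h)/p(s_h,a_h)$. By the definition of an $A$-copy, every function $\varphi$ satisfies
$$
\mathbb E[\mathbf 1_A\varphi(j,\bar v)]=\mathbb E[\mathbf 1_AW\varphi(k,v_h)].
$$
Moreover $\mathbb E_kW=1$ on the event $v_h\in A$, and
$$
\mathbb E[\mathbf 1_AW^2]=\sum_{s,a}\frac{\mathbb E_k\,p_k(s,a)^2}{p(s,a)}\le\sum_{s,a}\max_kd^k(s,a)\le C.
$$
Part (a) follows by Cauchy–Schwarz.

For (b), put $U(s)=\max_kd^k(s)/\Pr(s_g=s,\ v_g\in B)$, and write $U=U(s_g)$. The policies are Markov, so for a suffix $v$ from $s$,
$$
\Pr(v_g=v)=\mathbb E_k[d^k(s)\,k(v)]\le\max_kd^k(s)\cdot\nu_s(v).
$$
Hence $P^B_s\le U(s)\nu_s$. Abbreviating $\mathsf h=\mathsf h_k(v_g,v')$, we obtain
$$
\mathbb E[\mathbf 1_B\,\mathsf h/U]\le\mathcal E_g,\qquad\mathbb E[\mathbf 1_BU]\le\sum_{s\in\mathcal S_g}\max_kd^k(s)\le C.
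$$
Cauchy–Schwarz gives the second inequality of (b).

For the first inequality, split according to whether $W>\theta$. Since $\mathsf h\le1$,
$$
\mathbb E[\mathbf 1_AW\sqrt{\mathsf h}]
\le\frac{\mathbb E[\mathbf 1_AW^2]}\theta+\sqrt{\theta\,\mathbb E[\mathbf 1_AWU]}\,\sqrt{\mathbb E[\mathbf 1_A\mathsf h/U]}
\le\frac C\theta+\sqrt{\theta C\mathcal E_g}.
$$
The last step uses $\mathbb E_kW=1$ and $\mathbf 1_A\le\mathbf 1_B$. Take $\theta=(C/\mathcal E_g)^{1/3}$, or let $\theta\to\infty$ if $\mathcal E_g=0$. ∎

**Lemma D.2 (Symmetrization).** Let $\bar v$ be a random suffix from $s_h$ such that $(v_h,\bar v)$ is exchangeable on the event $v_h\in A$. Then
$$
\mathbb E[\mathbf 1_A\chi(G_j(\bar v))]\le2\,\mathbb E[\mathbf 1_A\langle D_j(\bar v)-D_j(v_h)\rangle]+5b .
$$

**Proof.** Let $X=D_j(\bar v)-D_j(v_h)$ and $Y=G_\star(\bar v)-G_\star(v_h)$. Then $G_j(\bar v)=G_j(v_h)+X+Y$, so
$$
\chi(G_j(\bar v))\le|G_j(v_h)|+\langle X\rangle+\chi(Y).
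$$
Since $G_j(\bar v)\ge-b$, the same identity gives
$$
\chi(-Y)\le|G_j(v_h)|+\langle X\rangle+b.
$$
Exchangeability gives $\mathbb E[\mathbf 1_A\chi(Y)]=\mathbb E[\mathbf 1_A\chi(-Y)]$. Combine the two bounds and apply (7). ∎

**Residuals.** Given any numbers $m_k(s)$, define the *residual* of a suffix $v$ from $s$ by $\delta_k(v)=D_k(v)-m_k(s)$. The empty suffix has residual $0$.

The increment $\delta_j(v_h)-\delta_j(v_{h+1})$ depends on the trajectory only through $(s_h,a_h)$. It is therefore unchanged when $v_h$ is replaced by an $A$-copy, which gives
$$
\langle\delta_j(v_h)-\delta_j(v_{h+1})\rangle\le\langle\delta_j(\bar v_h)\rangle+\langle\delta_j(\bar v_{h+1})\rangle .\tag{9}
$$
Also, Lemma D.2 applied to $(\tau,\tau')$ gives
$$
F(q)\le2\,\mathbb E\langle\delta_j(\tau)\rangle+2\,\mathbb E\langle\delta_k(\tau)\rangle+5b,\tag{10}
$$
because $(j,\tau')$ has the same law as $(k,\tau)$.

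### D.3 The Two Square-Root Bounds in Lemma 3.3

**Trajectory coverability.** The law of $(j,\tau)$ has density $d^k(\tau)/\mathbb E_kd^k(\tau)$ with respect to the law of $(k,\tau)$. The second moment of this density is at most $C_{\mathsf{cov}}$. Hence $\mathbb E\sqrt{\mathsf h_j(\tau,\tau')}\le\sqrt{C_{\mathsf{cov}}\mathcal E_1}$.

By exchangeability, $\mathbb E\psi(G_\star(\tau')-G_\star(\tau))=0$. Lemma B.1(b) then gives
$$
\mathbb E\psi(G_j(\tau')-G_j(\tau))\le\sqrt{2C_{\mathsf{cov}}\mathcal E_1}.
$$
On the other hand, Lemma B.1(a) and (7) give
$$
\psi(G_j(\tau')-G_j(\tau))\ge\psi(G_j(\tau')+b)-\tfrac14(|G_j(\tau)|+b)\ge\tfrac15\chi(G_j(\tau'))-\tfrac14(|G_j(\tau)|+b).
$$
Since $\mathcal E_1\le H\mathcal E$, we conclude that $F(q)\lesssim\sqrt{HC_{\mathsf{cov}}\mathcal E}+b$.

**Bounded reward range.** Let $m_k(s)$ be a median of $D_k$ under $\nu_s$. Two suffixes from a reachable state can be attached to the same prefix, so by (2) their true costs differ by at most $R$. Lemma B.1(c,d) gives
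$$
\langle\delta_k(v)\rangle\lesssim e^{R/2}\,\mathbb E_{v'\sim\nu_s}\sqrt{\mathsf h_k(v,v')}.
$$
Sum (9) over $h$, with $A$ the set of all suffixes, and apply Lemma D.1(a). This yields
$$
\mathbb E\langle\delta_j(\tau)\rangle\lesssim\sum_h\sqrt{e^RC\mathcal E_h}\le H\sqrt{e^RC\mathcal E}.
$$
By Jensen's inequality, $\mathbb E\langle\delta_k(\tau)\rangle\lesssim\sqrt{e^R\mathcal E_1}\le\sqrt{e^RH\mathcal E}$. Now (10) gives $F(q)\lesssim H\sqrt{e^RC\mathcal E}+b$.

### D.4 The Cube-Root Bound in Lemma 3.3

Put $\xi_h=(C^2\mathcal E_h)^{1/3}$, $\xi_{H+1}=0$ and $\Xi=\sum_h\xi_h$. By concavity, $\Xi\le H(C^2\mathcal E)^{1/3}$.

We define sets of *regular* suffixes by backward induction. Let $B_{H+1}$ consist of the empty suffix. For $h=H,\dots,1$:

- let $A_h$ be the set of suffixes from layer $h$ whose part from layer $h+1$ lies in $B_{h+1}$;
- for $s\in\mathcal S_h$, let $\mu(s)$ be a median of $G_\star$ under $P^{A_h}_s$;
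- let $B_h$ be the set of $v\in A_h$ with $|G_\star(v)-\mu(s)|\le1$, where $s$ is the first state of $v$.

Let $m_k(s)$ be a median of $D_k$ under $P^{B_h}_s$. Two suffixes in $B_h$ from the same state have true costs within $2$ of each other. So for every policy $k$ and every $v\in B_h$ from $s$, Lemma B.1(c,d) gives
$$
\langle\delta_k(v)\rangle\lesssim\mathbb E_{v'\sim P_s^{B_h}}\sqrt{\mathsf h_k(v,v')}.\tag{11}
$$
The constant here does not depend on $R$.

**Step 1: residuals are small on regular suffixes.** Apply (9) with a $B_h$-copy. Bound its two terms using (11) and Lemma D.1(b), with $(A,B)=(B_h,B_h)$ and $(A,B)=(B_h,B_{h+1})$. We obtain
$$
\mathbb E[\mathbf 1_{B_h}\langle\delta_j(v_h)-\delta_j(v_{h+1})\rangle]\lesssim\xi_h+\xi_{h+1}.
$$
If $v_h\in B_h$, then $v_g\in B_g$ for every $g\ge h$. Telescoping therefore gives
$$
\mathbb E[\mathbf 1_{B_h}\langle\delta_j(v_h)\rangle]\lesssim\Xi\qquad\text{for every }h.\tag{12}
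$$
This bound does not involve the probability of being irregular. That is why errors will not compound across layers.

**Step 2: a policy assigns low cost to a copy of its own suffix.** Let $\bar v$ be an $A_h$-copy. It shares its first step with $v_h$, so
$$
D_j(\bar v)-D_j(v_h)=\delta_j(\bar v_{h+1})-\delta_j(v_{h+1}).
$$
Bound the first residual by (11) and Lemma D.1(b), with $(A,B)=(A_h,B_{h+1})$. Bound the second by (12), noting that $v_h\in A_h$ exactly when $v_{h+1}\in B_{h+1}$. Both residuals vanish if $h=H$. Lemma D.2 then gives
$$
\mathbb E[\mathbf 1_{A_h}\chi(G_j(\bar v))]\lesssim\Xi+b.\tag{13}
$$

**Step 3: most trajectories are regular.** Keep this $\bar v$, and draw $v'\sim P^{A_h}_{s_h}$ afresh. By Lemma B.1(a,b) and $G_j(v')\ge-b$,
$$
\begin{aligned}
\psi(G_\star(\bar v)-G_\star(v'))
&\le\psi(G_j(\bar v)+b)+\sqrt{2\mathsf h_j(\bar v,v')}\\
&\le\chi(G_j(\bar v))+b+\sqrt{2\mathsf h_j(\bar v,v')}.
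\end{aligned}
$$
The last line is nonnegative, so five times it bounds $\chi(G_\star(\bar v)-G_\star(v'))$. By (13) and Lemma D.1(b) with $A=B=A_h$,
$$
\mathbb E[\mathbf 1_{A_h}\chi(G_\star(\bar v)-G_\star(v'))]\lesssim\Xi+b .
$$
Given $s_h$ and $v_h\in A_h$, the suffixes $\bar v$ and $v'$ are independent with common law $P^{A_h}_{s_h}$. Lemma B.1(d) and symmetry give
$$
\begin{aligned}
\Pr(v_h\in A_h\setminus B_h)
&\le\mathbb E[\mathbf 1_{A_h}\langle G_\star(\bar v)-\mu(s_h)\rangle]\\
&\le2\,\mathbb E[\mathbf 1_{A_h}\langle G_\star(\bar v)-G_\star(v')\rangle]\\
&=4\,\mathbb E[\mathbf 1_{A_h}\chi(G_\star(\bar v)-G_\star(v'))]\ \lesssim\ \Xi+b .
\end{aligned}
$$
If $\tau\notin B_1$, then the largest $h$ with $v_h\notin B_h$ has $v_h\in A_h\setminus B_h$. A union bound gives
$$
\Pr(\tau\notin B_1)\lesssim H(\Xi+b).\tag{14}
$$

**Step 4: conclusion.** By (12) and (14), $\mathbb E\langle\delta_j(\tau)\rangle\lesssim H(\Xi+b)$. By (11), the second inequality of Lemma D.1(b), and (14),
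$$
\mathbb E\langle\delta_k(\tau)\rangle\lesssim\sqrt{C\mathcal E_1}+H(\Xi+b).
$$
Since $\mathcal E_1\le1\le C$, we have $\sqrt{C\mathcal E_1}\le\xi_1$. Substituting into (10),
$$
F(q)\lesssim H(\Xi+b)\le H^2(C^2\mathcal E)^{1/3}+Hb .
$$
This completes the proof of Lemma 3.3, and hence of Theorem 3.2. ∎
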